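# Tight Runtime Bounds for the Cross-Entropy Algorithm with Probability Bounds on LeadingOnes: Fixed versus Controlled Parameters

Claude

*Autonomous unpublished manuscript*

Abstract—**This article determines the best possible stochastic runtime of the cross-entropy algorithm on LeadingOnes, for the uniform initial model and the usual probability bounds $1/n$ and $1-1/n$.**

Wu, Kolonko and Möhring proved a runtime of $O(n^{2+\epsilon})$, and an expected runtime of $O(n^2)$ was obtained later. We show that every fixed choice of sample size, elite size and smoothing parameter needs $\Omega(n^2)$ evaluations. We then allow the three parameters to depend on the iteration and on all fitness values seen so far. The best possible runtime becomes $\Theta(n^2/\sqrt{\log n})$: a periodic schedule attains this order, and no such control rule improves on it. The runtime remains $\Omega(n^2)$ if the smoothing parameter stays above a positive constant. All bounds are asymptotic and hold with overwhelming probability.

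Index Terms—**Cross-entropy algorithm, population-based incremental learning, stochastic runtime analysis, lower bounds, parameter control, genetic drift.**

## I. Introduction

The cross-entropy (CE) algorithm [2] optimizes a function by maintaining a probability distribution, called the *model*, on the search space. In each iteration it draws $N$ solutions, selects the best $M$, and moves the model a fraction $\rho$ of the way towards their empirical distribution. On bit strings it coincides with population-based incremental learning [3]. The case $\rho=1$ is the univariate marginal distribution algorithm (UMDA). The parameters are usually fixed, but varying sample sizes [2] and smoothing parameters [4] have long been part of the method.

Wu, Kolonko and Möhring [1] studied the *stochastic runtime* of CE, that is, the number of evaluations that suffices with overwhelming probability $1-e^{-n^{\Omega(1)}}$. For LeadingOnes they restricted the sampling probabilities to $[1/n,1-1/n]$ and obtained $O(n^{2+\epsilon})$ by adapting $N$, $M$ and $\rho$ to the problem size $n$. We ask how far any adaptation of these three parameters can go.

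The best known upper bound is quadratic. Dang and Lehre [5] proved an expected runtime of $O(nN\log N+n^2)$ for UMDA with $N=\Omega(\log n)$ and sufficiently strong selection. Lehre and Nguyen [6] extended this to constant $\rho$.

The closest lower bounds concern UMDA. For $M=\Omega(\log n)$, Lehre and Nguyen [7] proved an expected runtime of $\Omega(nN/\log(N-M))$ under strong selection, and a bound exponential in $M$ under weak selection. Doerr and Krejca [8] obtained the tight order $\Theta(nN/\log(N/M))$ for $M=\Omega(n\log n)$, polynomial $N$ and strong selection. For small samples, these results leave a gap of almost a factor $n$. The quadratic black-box bounds for unary unbiased algorithms [9] and for (1+1) elitist algorithms [10] do not apply, since the model of CE aggregates many solutions. Indeed, related algorithms with other update rules need only $O(n\log n)$ evaluations [11], [12].

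Our Theorem 1 closes this gap. It gives $\Omega(n^2)$ for all fixed $N$, $M$ and $\rho$, with no relation assumed between them or to $n$.

Theorem 2 concerns parameters that are controlled by time and by past fitness values. For the (1+1) EA on LeadingOnes, parameter control saves only a constant factor (see [9], [13]). For CE it saves a factor of order exactly $\sqrt{\log n}$. To our knowledge, this is the first subquadratic runtime on LeadingOnes obtained with the unmodified CE update and these probability bounds. By Theorem 1, UMDA cannot achieve it under any such control of its population sizes.

The proofs use several existing ideas. The study of neutral positions, and the comparison of other positions with them, follow Doerr and Zheng [14]; see also [1, Lemma 4]. Revealing a sample position by position is used in [7]. The frequency density proportional to $1/q$, the entropy as a potential for genetic drift, and moment duality are classical in population genetics [15], [16]. Our main new tool is Lemma 1, a bound on the distribution of a neutral position that holds at every time and for every parameter sequence.

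Section II defines the algorithm, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

## II. The Algorithm

We maximize the LeadingOnes function
$$f(x)=\sum_{i=1}^n\prod_{j=1}^i x_j,\qquad x\in\{0,1\}^n.$$
Put $b=1/n$ and $[y]=\min\{1-b,\max\{b,y\}\}$.

> **Algorithm 1** CE with probability bounds
>
> Set $p_{0,i}=1/2$ for $i=1,\dots,n$. For $t=0,1,2,\dots$:
> 1. Choose integers $1\le M_t\le N_t$ and a number $\rho_t\in(0,1]$.
> 2. Draw and evaluate $N_t$ solutions. All bits are independent, and bit $i$ equals 1 with probability $p_{t,i}$.
> 3. Select the $M_t$ best solutions, called the *elite*. Let $w_{t,i}$ be the fraction of them with a 1 at position $i$.
> 4. Set $p_{t+1,i}=[(1-\rho_t)p_{t,i}+\rho_tw_{t,i}]$ for all $i$.

Ties are broken by an order on the sample indices that is independent of the solutions. This covers both the rule of [1] and uniformly random tie-breaking.

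A *control rule* chooses $(N_t,M_t,\rho_t)$ as a function of $n$, $t$ and the fitness values of all earlier iterations. It may use independent random numbers. It does not inspect the bit strings or the model. Fixed parameters, schedules, and fitness-dependent or success-based rules are all of this kind.

The *runtime* $T$ is the number of evaluations up to and including the first evaluation of the optimum. Throughout, $n$ is sufficiently large.

## III. Main Results

### A. Settings with quadratic runtime

**Theorem 1.**

a) *There is an absolute constant $c>0$ such that, under every control rule for which $M_t/\rho_t$ does not depend on $t$, we have $T\ge cn^2$ with probability $1-e^{-\Omega(n/\log n)}$. In particular, this holds for all fixed parameters.*

b) *Let $\rho_*>0$ be a constant. The same conclusion holds under every control rule with $\rho_t\ge\rho_*$ for all $t$, with constants depending only on $\rho_*$.*

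Thus the bound $O(n^{2+\epsilon})$ of [1] can be improved by at most the factor $n^\epsilon$, and the order $n^2$ reached in [5] and [6] is optimal.

A standard argument shows that this order is also attained with overwhelming probability. Take $(N,M,\rho)=(n,1,1)$. Until the optimum is found, an iteration improves the selected fitness with probability at least $1-e^{-1/e}>0.3$ and lowers it with probability $e^{-\Omega(n)}$. Hence $4n$ iterations suffice with probability $1-e^{-\Omega(n)}$.

### B. The optimal runtime under parameter control

Let $\mu=4^K$ be the power of four with $4n/\sqrt{\ln n}\le\mu<16n/\sqrt{\ln n}$. A *round* consists of $K+1$ iterations with the parameters
$$
\begin{aligned}
&\text{first:} && M=1, && N=18\mu, && \rho=2^{-K};\\
&\text{then, for }k=K,\dots,1: && M=\lceil 3^{1-k}\mu\rceil, && N=18\cdot2^kM, && \rho=2^{1-k}.
\end{aligned}\tag{1}
$$

**Theorem 2.**

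a) *There is an absolute constant $c>0$ such that, under every control rule, $T\ge cn^2/\sqrt{\ln n}$ with probability $1-e^{-\Omega(n/\log n)}$.*

b) *If Algorithm 1 repeats the round (1), then $T=O(n^2/\sqrt{\log n})$ with probability $1-e^{-\Omega(\sqrt n)}$.*

The schedule in b) ignores the fitness values, so feedback from them can save only a constant factor. By Theorem 1, every subquadratic rule must both vary $M_t/\rho_t$ and use smoothing parameters that tend to zero.

The following informal account explains the order of growth. A round costs $O(\mu)$ evaluations and causes about as much genetic drift as one UMDA iteration with elite size $\mu$. Nevertheless, it can lift the next relevant probability from about $1/\mu$ to $1-1/n$.

Meanwhile, the positions that are not yet relevant drift over $\Theta(\log n)$ scales of magnitude. Only a fraction of about $n/(\mu\log n)$ of them sit at $1/n$, and each of these costs about $n$ evaluations when its turn comes. The cost per position is therefore about
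$$\mu+\frac{n^2}{\mu\log n},$$
which is smallest for $\mu\approx n/\sqrt{\log n}$.

## IV. Conclusion

With the uniform initial model and the bounds $1/n$ and $1-1/n$, the optimal stochastic runtime of CE on LeadingOnes is $\Theta(n^2)$ for fixed parameters and $\Theta(n^2/\sqrt{\log n})$ for control rules. The constants in our proofs are large, and we claim no gain at practical problem sizes.

We leave open whether varying $\rho_t$ alone can give a subquadratic runtime, and whether a rule that inspects the model can beat Theorem 2 a).

## Appendix

We condition on the tie-breaking orders and on the random numbers of the control rule. Bit $i$ of the $j$-th evaluated solution is generated as $\mathbf 1\{U_{j,i}\le p_{t,i}\}$, where $t$ is the current iteration and the $U_{j,i}$ are independent and uniform on $[0,1]$. Put
$$L_t=\frac{M_t}{\rho_t},\qquad D_t=\frac{\rho_t^2}{M_t},\qquad R_t=\frac{N_t}{M_t},\qquad g_t(\ell)=\rho_t\min\{\ell,\sqrt{R_t}\}.$$
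We call $g_t(\ell)$ the *$\ell$-work* of iteration $t$. The index $t$ is dropped when a single step is considered.

The *reference set* of position $i$ consists of the $M$ best solutions with respect to $\min\{f,i-1\}$. It depends only on the first $i-1$ bits of the sample. It equals the elite if no solution has fitness at least $i$.

### Neutral positions

For a deterministic parameter sequence, the *neutral chain* is
$$\tilde q_{t+1}=(1-\rho_t)q_t+\frac{\rho_t}{M_t}\mathrm{Bin}(M_t,q_t),\qquad q_{t+1}=[\tilde q_{t+1}].$$
It is symmetric under $q\mapsto1-q$. Copies driven by the same uniform variables preserve their order.

Let $h(q)=-q\ln q-(1-q)\ln(1-q)$. One step from $q\in[b,1-b]$ satisfies
$$\mathbf E\tilde q=q,\qquad \operatorname{Var}\tilde q=Dq(1-q),\qquad [\tilde q]\le\tilde q+\rho b,\qquad \mathbf Eh(\tilde q)\ge h(q)-D.\tag{2}$$
For the last inequality, $h(q)-\mathbf Eh(\tilde q)$ is the expected Kullback–Leibler divergence of $\tilde q$ from $q$. This divergence is at most $(\tilde q-q)^2/(q(1-q))$.

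**Lemma 1.** *Let $q_0=b$. For every parameter sequence, every $t$ and every $r\in[\sqrt{\ln n},\ln n]$,*
$$\mathbf P(q_t\le e^r/n)\ge\frac r{25\ln n}.$$

*Proof.* **Step 1: a coarse bound.** Let $F(q)=q(1-q)-h(q)/\ln(n-1)$. This function is symmetric, vanishes at 0 and decreases on $[0,b]$. Hence $F([y])\le F(y)$ and $F(b)\le0$. By (2) and $F(q)\le q(1-q)$,
$$\mathbf EF(q_{t+1})\le(1-D_t)\mathbf EF(q_t)+D_t/\ln(n-1).$$
So $\mathbf EF(q_t)\le1/\ln(n-1)$, and therefore $\mathbf E[q_t(1-q_t)]\le2/\ln(n-1)$.

Comparison with the chain started at $1/2$ gives $\mathbf P(q_t\le1/2)\ge1/2$. Since $(1-1000q)^+\ge\mathbf 1\{q\le1/2\}-2000q(1-q)$, we obtain
$$\mathbf E(1-1000q_t)^+\ge1/4\quad\text{for all }t.\tag{3}$$

**Step 2: a family of test functions.** Define
$$v_\lambda(z)=(1+\lambda z)e^{-\lambda z},\qquad V_t(\lambda)=\mathbf Ev_\lambda(q_t-b),\qquad \varphi_t(\lambda)=\mathbf Ee^{-\lambda(q_t-b)}.$$
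Direct integration gives
$$\varphi_t(\lambda)=\lambda\int_\lambda^\infty V_t(\nu)\nu^{-2}\,d\nu.\tag{4}$$
The function $v_\lambda$ increases for $z<0$ and decreases for $z>0$. Thus $v_\lambda([y]-b)\ge v_\lambda(y-b)$.

Fix one step and $0<\lambda\le n$. Put
$$u=\frac{\lambda\rho}M,\quad d=1-e^{-u},\quad \lambda'=(1-\rho)\lambda+Md,\quad \Delta=\ln\frac\lambda{\lambda'},\quad \gamma=\lambda\frac{\partial\Delta}{\partial\lambda}.$$
The ratio $\lambda'/\lambda=1-\rho+\rho\int_0^1e^{-us}\,ds$ is decreasing and log-convex in $\lambda$, with limit 1 at 0. Also, $\lambda'$ increases with $\lambda$. Therefore
$$0\le\gamma\le\min\{1,\Delta\}.\tag{5}$$
Moreover, $\gamma\lambda'=M(d-ue^{-u})\ge Md^2/2$, as one sees by differentiating in $u$.

Given $q_t=q$, write $z=q-b$ and
$$G(\lambda)=\mathbf Ee^{-\lambda(\tilde q-b)}=e^{\lambda b-\lambda'q}\big(e^{qd}(1-qd)\big)^M\ge e^{-\lambda'z}(1-Md^2q^2).$$
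Differentiation yields
$$\mathbf Ev_\lambda(\tilde q-b)=G-\lambda\frac{\partial G}{\partial\lambda}
=G\Big(1-\lambda b+\lambda q\Big(1-\rho+\frac{\rho e^{-u}}{1-qd}\Big)\Big)
\ge G\big(1-\lambda b+(1-\gamma)\lambda'q\big).$$
The last factor lies in $[0,1+\lambda'q]$. It is at least $1+(1-\gamma)\lambda'z-2\lambda b\Delta$, because $\lambda-\lambda'\le\lambda\Delta$ and $\gamma\lambda'\le\lambda\Delta$. Since $x^2(1+x)e^{-x}\le2$ for $x\ge0$, we also have
$$Md^2q^2e^{-\lambda'z}(1+\lambda'q)\le4e\gamma/\lambda'\le11\gamma/\lambda'.$$
Taking expectations gives
$$V_{t+1}(\lambda)\ge(1-\gamma)V_t(\lambda')+\gamma\varphi_t(\lambda')-2\lambda b\Delta-11\gamma/\lambda'.\tag{6}$$

**Step 3: an invariant lower bound.** Let $\kappa=1/(10\ln n)$ and $\Lambda=n/\ln^3n$. Define
$$\psi(\lambda)=\kappa\ln\frac\Lambda\lambda+\sqrt{\lambda b}+\frac{88}\lambda,$$
$$\bar\psi(\lambda)=\lambda\int_\lambda^\infty\psi(\nu)\nu^{-2}\,d\nu=\kappa\Big(\ln\frac\Lambda\lambda-1\Big)+2\sqrt{\lambda b}+\frac{44}\lambda.$$
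Then $\psi\le1/4$ on $[1000,\Lambda]$, and $\bar\psi(\Lambda)\le0$.

We show by induction that $V_t\ge\psi$ on $[1000,\Lambda]$. This is clear for $V_0=1$. If it holds at time $t$, then (4) and $V_t\ge0$ give, on the same interval,
$$\varphi_t(\lambda)\ge\bar\psi(\lambda)-(\lambda/\Lambda)\bar\psi(\Lambda)\ge\bar\psi(\lambda).\tag{7}$$
Let $\lambda\in[1000,\Lambda]$. If $\lambda'<1000$, then $q_{t+1}-b\le\tilde q_{t+1}$ and (3) give
$$V_{t+1}(\lambda)\ge\mathbf Ee^{-\lambda\tilde q_{t+1}}\ge\mathbf E(1-\lambda'q_t)^+\ge1/4\ge\psi(\lambda).$$
Otherwise, put $y=\sqrt{\lambda b}\le(\ln n)^{-3/2}$. By (6) and (7),
$$
\begin{aligned}
V_{t+1}(\lambda)-\psi(\lambda)\ge{}&\kappa(\Delta-\gamma)+y\big((1+\gamma)e^{-\Delta/2}-1\big)-2y^2\Delta\\
&+\frac{88}{\lambda'}\Big(1-\frac\gamma2-e^{-\Delta}\Big)-\frac{11\gamma}{\lambda'}.
\end{aligned}
$$
By (5), $1-\gamma/2-e^{-\Delta}\ge1-\gamma/2-e^{-\gamma}\ge\gamma/8$, so the second line is nonnegative.

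Concavity on $[0,1]$ gives $(1+\gamma)e^{-\gamma/2}\ge1+\gamma/5$. Hence $(1+\gamma)e^{-\Delta/2}-1\ge\gamma/5-(\Delta-\gamma)$. The first line is therefore at least
$$(\kappa-y)(\Delta-\gamma)+y\gamma/5-2y^2\Delta\ge y\Delta/5-2y^2\Delta\ge0.$$
This completes the induction.

Finally, (7) with $\lambda=ne^{-r/2}$ yields
$$\mathbf P(q_t\le e^r/n)\ge\kappa\big(r/2-3\ln\ln n-1\big)-\exp\big(-(e^r-1)e^{-r/2}\big)\ge\frac r{25\ln n}.\qquad\square$$

From now on, the neutral chain starts at $q_0=1/2$. For an iteration $\sigma$, put
$$\alpha_\sigma=\mathbf E(1-q_\sigma)^{3n},\qquad \mathcal N(s)=\sum_{t=s}^{\sigma-1}N_t,\qquad W_\ell(s)=\sum_{t=s}^{\sigma-1}g_t(\ell).$$
Define exponents backwards in time by $\lambda_\sigma=3n$ and $\lambda_t=\Phi_t(\lambda_{t+1})$, where
$$\Phi_t(\lambda)=(1-\rho_t)\lambda+M_t\big(1-(1-1/L_t)^\lambda\big).$$
On $[1,\infty)$, the map $\Phi_t$ is nondecreasing and concave, and $1\le\Phi_t(\lambda)\le\lambda$. Write $\delta_t=\lambda_{t+1}-\lambda_t$.

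We call $\sigma$ *late* if $\lambda_0\le2$. By monotonicity, every iteration after a late one is late.

**Lemma 2.**

a) *For $s\le\sigma$ and $I=\sum_{t=s}^{\sigma-1}\rho_t\lambda_{t+1}$, we have $\alpha_\sigma\ge(1-b)^I\,\mathbf E(1-q_s)^{\lambda_s}$. The chain $q^*$ without probability bounds, started at $1/2$, satisfies $\mathbf E(1-q^*_\sigma)^{3n}\ge2^{-\lambda_0}$.*

b) *If $\lambda_{t+1}\ge2$, then*
$$\rho_t\lambda_{t+1}\le8\delta_t+\min\Big\{\sqrt{8N_t\delta_t},\ 8L_t\ln\frac{\lambda_{t+1}}{\lambda_t}\Big\}.$$

c) *If $\lambda_s\ge2$, then $W_\ell(s)\le8\ell\ln(3n/\lambda_s)+\sqrt{8\mathcal N(s)/\lambda_s}$.*

*Proof.* a) Write the binomial variable as $B_1+\dots+B_M$. Then
$$1-q_{t+1}\ge(1-\rho)(1-q_t)+\frac\rho M\sum_{j=1}^M(1-b)(1-B_j),$$
since the right side is at most $\min\{1-b,1-\tilde q_{t+1}\}$.

To expand the $k$-th power, take $k$ balls. Each is independently kept with probability $1-\rho$, and is otherwise thrown into one of $M$ urns chosen uniformly. Let $J$ count the thrown balls. Let $k'$ be the number of kept balls plus the number of occupied urns. Then
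$$\mathbf E[(1-q_{t+1})^k\mid q_t]\ge\mathbf E[(1-b)^J(1-q_t)^{k'}\mid q_t],\qquad \mathbf EJ=\rho k,\qquad\mathbf Ek'=\Phi_t(k).$$
Iterate this backwards from $k_\sigma=3n$, with experiments independent of the chain. Concavity gives $\mathbf Ek_t\le\lambda_t$, so the expected total number of thrown balls is at most $I$. Jensen's inequality in the two exponents proves the first claim. For $q^*$, the same argument applies with $b=0$ and $s=0$.

b), c) For $\lambda\ge2$,
$$\lambda-\Phi(\lambda)=\rho\lambda\int_0^1\big(1-(1-x/L)^{\lambda-1}\big)dx\ge\frac{\rho\lambda}8\min\{1,\lambda/L\}.$$
If $L_t\le\lambda_{t+1}$, this gives
$$\rho_t\le8\delta_t/\lambda_{t+1}\le8\ln(\lambda_{t+1}/\lambda_t).$$
If $L_t>\lambda_{t+1}$, it gives
$$D_t\le8\delta_t/\lambda_{t+1}^2\le8(1/\lambda_t-1/\lambda_{t+1}).$$
Part b) follows from $\rho_t=L_tD_t=\sqrt{M_tD_t}$. For c), use $g_t(\ell)\le\rho_t\ell$ in the first case. In the second case, use $g_t(\ell)\le\sqrt{D_tN_t}$ and the Cauchy–Schwarz inequality. $\square$

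Part c) of the next lemma says that much work done with few evaluations pushes neutral positions down to order $1/n$.

**Lemma 3.** *Let $\sigma$ be late.*

a) *For $r\in[\sqrt{\ln n},\ln n]$, we have $\mathbf P(q_\sigma\le e^r/n)\ge r/(200\ln n)$.*

b) *If $L_t\le n/\ln n$ for all $t<\sigma$, then $\alpha_\sigma=\Omega(1)$.*

c) *Let $\sqrt{\ln n}\le r\le\frac12\ln n$ and $r\le\ell\le\ln^2n$. Suppose that, for a constant $C$ and a late iteration $s_0<\sigma$,*
$$W_\ell(s_0)\ge n^{3/4}\quad\text{and}\quad\mathcal N(s)\le Cn\big(1+W_\ell(s)/\ell\big)\ \text{ for }s_0\le s<\sigma.\tag{8}$$
*Then $\alpha_\sigma=\Omega(r/\ln n)$, with a constant depending only on $C$.*

*Proof.* a) Lemma 2 a) gives $\mathbf P(q_\sigma^*\le b)\ge1/4-e^{-3}\ge1/8$. With common uniform variables, $q_t\le q_t^*$ as long as $q$ has not visited $b$. So $q$ visits $b$ by time $\sigma$ with probability at least $1/8$. Apply Lemma 1 from the first visit.

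b) Let $s$ be the largest index with $\lambda_s\le2$. Lemma 2 b) gives $I\le24n+8(n/\ln n)\ln(3n)=O(n)$. By symmetry, $\mathbf E(1-q_s)^2\ge1/4$. Apply Lemma 2 a).

c) Suppose that $s\ge s_0$ and $\lambda_s=3ne^{-x}$ with $x\le r$. Lemma 2 c) and (8) give
$$\mathcal N(s)/n\le C\Big(1+8x+\ell^{-1}\sqrt{3e^x\mathcal N(s)/n}\Big).$$
Solving this inequality yields
$$\mathcal N(s)=O\big(n(1+x+e^x/\ell^2)\big).\tag{9}$$
Lemma 2 c) then gives $W_\ell(s)=O(\sqrt n)$, so $s\ne s_0$. Hence the largest index $s^*$ with $\lambda_{s^*}<3ne^{-r}$ exists and is at least $s_0$. In particular, it is late.

Group the iterations $s^*\le t<\sigma$ by $j=\lfloor\ln(3n/\lambda_{t+1})\rfloor\in\{0,\dots,\lfloor r\rfloor\}$. Each group is an interval, and its earliest member contributes at most $3ne^{-j}$ to $I$. Over its other members, $\sum\delta_t\le3ne^{-j}$, and (9) gives $\sum N_t=O(n(1+j+e^j/\ell^2))$. By Lemma 2 b) and Cauchy–Schwarz, the group contributes
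$$O(n)\big(e^{-j/2}\sqrt{1+j}+1/\ell\big).$$
Since $r\le\ell$, the sum over all groups is $I=O(n)$.

By a), $\mathbf E(1-q_{s^*})^{\lambda_{s^*}}\ge4^{-3}r/(200\ln n)$. Lemma 2 a) completes the proof. $\square$

### Phases of a run

We return to Algorithm 1 under an arbitrary control rule. Let $T_a$ be the index of the first evaluation with fitness at least $a$, and let $\sigma_a$ be its iteration. Both are almost surely finite. Let $\mathcal F_a$ be generated by the first $a$ bits of all solutions in iterations $0,\dots,\sigma_a$. These σ-fields increase with $a$, and $\mathcal F_a$ determines $T_a$ and the parameters up to iteration $\sigma_a$.

Before iteration $\sigma_a$, all fitness values and all selections depend only on the first $a$ bits. Hence, given $\mathcal F_a$, the probabilities $p_{\sigma_a,i}$ with $i>a$ are independent copies of $q_{\sigma_a}$, where the neutral chain uses the realized parameters. The variables $U_{j,i}$ with $i>a$ from iteration $\sigma_a$ onwards remain uniform and independent of these probabilities and of each other.

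For $a<a'\le n$, the *phase* $(a,a')$ *owns* the iterations $\sigma_a,\dots,\sigma_{a'}-1$. Its $\ell$-work is the sum of their $\ell$-works. Its *cost* is $T_{a'}-T_a$ plus the sum of their sample sizes. Both quantities are $\mathcal F_{a'}$-measurable. The costs of consecutive phases add up to at most $2T$.

**Lemma 4.** *The following statements hold conditionally on $\mathcal F_a$.*

a) *The phase $(a,a')$ costs at least $n$ with probability at least $1-(1-\alpha_{\sigma_a})^{a'-a}$.*

b) *Let $\ell=\lceil30\ln n\rceil$. With probability at least $1/3$, the phase $(a,a+\ell)$ has cost at least $n^2$ or $\ell$-work at least $\ell/40$.*

c) *Let $\sigma_a$ be late and $\ell=\lceil1000\sqrt{\ln n}\rceil$. With probability at least $1/3$, the phase $(a,a+2\ell)$ has cost at least $n$ or $\ell$-work at least $\ell/40$.*

d) *Let $\sigma_a$ be late. With probability $\Omega(1)$, the phase $(a,a+4)$ has cost at least $n$, or the iterations it owns satisfy $\sum_t\ln(1+\rho_tR_t)\ge\frac1{10}\ln n$.*

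*Proof.* In each part, $a'$ denotes the end of the phase.

a) Consider the evaluations $j\in[T_a-n,T_a+n)$ that belong to iteration $\sigma_a$ or a later one. With at least the stated probability, some $i\in(a,a']$ satisfies $U_{j,i}>p_{\sigma_a,i}$ for all of them. Assume this happens.

If iteration $\sigma_a$ starts at index $T_a-n$ or later, then bit $i$ is 0 from that start through evaluation $T_a+n-1$. This is because $p_{t,i}$ cannot increase without a sampled 1. So $T_{a'}-T_a\ge n$.

Otherwise $N_{\sigma_a}>n$. Then either $T_{a'}-T_a\ge n$, or the phase owns iteration $\sigma_a$. In both cases the cost is at least $n$.

b) For $t\ge\sigma_a$, let $\mathcal H_t$ be generated by $\mathcal F_a$, all iterations before $t$, and the first $a$ bits of iteration $t$. Put $Z_t=\sum_{i=a+1}^{a+\ell}p_{t,i}$. We claim that
$$\mathbf E[Z_{t+1}-Z_t\mid\mathcal H_t]\le2g_t(\ell).\tag{10}$$

For a solution $X$ of iteration $t$, let
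$$Y(X)=\sum_{i=a+1}^{a+\ell}(1-p_{t,i})X_{a+1}\cdots X_i.$$
Since $\prod p_{t,i}\le\exp(-\sum(1-p_{t,i}))$, we have $\mathbf P(Y\ge y\mid\mathcal H_t)\le e^{-y}$. Hence $\mathbf E[Y^2\mid\mathcal H_t]\le2$.

If $X$ has a 0 among the positions $a+1,\dots,i-1$, then $X_i$ does not influence selection. In that case its contribution to $w_{t,i}-p_{t,i}$ has mean zero. In the other case we use $X_i-p_{t,i}\le(1-p_{t,i})X_i$. Conditionally on $\mathcal H_t$, this gives
$$\mathbf E\sum_{i=a+1}^{a+\ell}(w_{t,i}-p_{t,i})\le\mathbf E\frac1M\sum_{X\text{ elite}}Y(X)\le\mathbf E\Big(\frac1M\sum_{\text{all }X}Y(X)^2\Big)^{1/2}\le\sqrt{2R_t}.$$
The probability bounds add at most $\rho_tb\ell$ to $Z_{t+1}$. Also, $Z_{t+1}-Z_t\le\rho_t\ell$ always holds. This proves (10).

Let $\theta\le\infty$ be the first $t\ge\sigma_a$ with $\sum_{s=\sigma_a}^tg_s(\ell)\ge\ell/40$. The process
$$Z_{t\wedge\theta}+2\Big(\frac\ell{40}-\sum_{\sigma_a\le s<t\wedge\theta}g_s(\ell)\Big)$$
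is a nonnegative supermartingale. By symmetry of the neutral chain, its initial mean is $0.55\ell$. The maximal inequality shows that, with probability at least $0.38$,
$$Z_t\le0.9\ell\quad\text{for all }\sigma_a\le t\le\theta.\tag{11}$$

If the phase has $\ell$-work below $\ell/40$, then $\sigma_{a'}\le\theta$. A model with $Z_t\le0.9\ell$ produces ones at all $\ell$ positions with probability at most $e^{-\ell/10}\le n^{-3}$. The probability that this happens in one of the $n^2$ evaluations starting at $T_a$ is at most $1/n$. This proves b).

c) The bound (11) holds for this $\ell$ by the same proof. Let $r=\sqrt{\ln n}$. By Lemma 3 a), except with probability at most $e^{-5}$, some $i\in(a+\ell,a+2\ell]$ has $p_{\sigma_a,i}\le e^r/n$. Take the first such $i$.

Before iteration $\sigma_i$, the elite is the reference set of $i$. By (2), the process $p_{t,i}\mathbf 1\{t\le\sigma_i\}$ therefore has conditional drift at most $\rho_tb\le g_t(\ell)b$. The same supermartingale argument gives $p_{t,i}\le e^{2r}/n$ for all $\sigma_a\le t\le\min\{\theta,\sigma_i\}$, except with probability at most $(e^r+\ell)e^{-2r}=o(1)$.

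Suppose that these events hold, that the $\ell$-work is below $\ell/40$, and that the cost is below $n$. Then $T_i$ is one of the $n$ evaluations starting at $T_a$. This solution has ones at $a+1,\dots,a+\ell$ and at $i$, although its model gives this pattern probability at most $e^{2r-\ell/10}/n$. By a union bound, such an evaluation occurs with probability $o(1)$. As $0.38-e^{-5}>1/3$, the claim follows.

d) By Lemma 3 a), all four probabilities start at or below $n^{-1/2}$ with probability at least $400^{-4}$. Condition on this.

We have $p_{t+1,i}\le p_{t,i}+\rho_tw_{t,i}$ and $\mathbf E[w_{t,i}\mid\mathcal H_t]\le R_tp_{t,i}$. So the four processes
$$p_{t,i}\Big/\prod_{\sigma_a\le s<t}(1+\rho_sR_s)$$
are nonnegative supermartingales. With probability $1-o(1)$, none of them ever exceeds $n^{-0.4}$.

If the sum in d) is below $\frac1{10}\ln n$, all four probabilities are then at most $n^{-0.3}$ in iteration $\sigma_{a'}$. The probability that such a model produces four ones in one of the $n$ evaluations starting at $T_a$ is at most $n^{-0.2}$. $\square$

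### The proofs of Theorem 1 and Theorem 2 a)

We use the following consequence of Azuma's inequality. Consider $J$ consecutive phases. Suppose that each phase has a certain property with conditional probability at least $\beta$ whenever a condition known at its start holds. Then, for each constant $\eta>0$, outside an event of probability $e^{-\Omega(J)}$,
$$\#\{\text{phases with the property}\}\ge\beta\,\#\{\text{phases with the condition}\}-\eta J.\tag{12}$$
We apply (12) a bounded number of times, always with $J=\Omega(n/\log n)$, and discard the exceptional events. We may assume $T\le10^{-6}n^2$, since otherwise all claimed lower bounds hold.

Let $a_0=\lceil n/2\rceil$ and $s_0=\sigma_{a_0}$. We first show that $s_0$ is late. Take $\ell=\lceil30\ln n\rceil$ and consider the first $\lfloor n/(2\ell)\rfloor$ phases of $\ell$ positions each. None of them costs $n^2$ or more. By Lemma 4 b) and (12), at least a quarter of them have $\ell$-work at least $\ell/40$. So the $\ell$-work before $s_0$ is at least $n/400$. If $s_0$ were not late, Lemma 2 c) would give
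$$n/400\le8\ell\ln(3n)+2\sqrt T\le o(n)+n/500,$$
a contradiction.

Now form $J=\lfloor(n-a_0)/k\rfloor$ consecutive phases of $k$ positions each, starting at $a_0$.

**Lemma 5.** *Let $r$ and $\ell$ be as in Lemma 3 c), and let $kr\ge\ln n$ and $k=O(\log n)$. Suppose there are constants $\beta,c_1>0$ such that each of these phases, given a late start, has cost at least $n$ or $\ell$-work at least $c_1\ell$ with conditional probability at least $\beta$. Then $T=\Omega(nJ)$ with probability $1-e^{-\Omega(n/\log n)}$.*

*Proof.* Call a phase *busy* if its $\ell$-work is at least $c_1\ell$. Suppose that $T\le\varepsilon nJ$ for a small constant $\varepsilon$. The total cost is then at most $2\varepsilon nJ$, so at most $2\varepsilon J$ phases cost $n$ or more. By (12), at least $(\beta/2-2\varepsilon)J$ phases are busy.

Number the phases from 0 and put
$$Q_j=\sum_{i<j}\Big(\mathbf 1\{\text{phase }i\text{ is busy}\}-\frac{\text{cost of phase }i}n\Big).$$
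For small $\varepsilon$ we have $Q_J\ge\beta J/3$. Call phase $j$ a *record* if $s_0$ is late and $Q_j=\max_{i\le j}Q_i\ge n^{4/5}$. This is known at the start of the phase. Since $Q$ rises by at most 1 per phase, there are at least $\beta J/4$ records.

Let a record phase $j$ start in iteration $\sigma$. Then $W_\ell(s_0)\ge c_1\ell n^{4/5}\ge n^{3/4}$. Each iteration $s\in[s_0,\sigma)$ is owned by some phase $i<j$. From $Q_j\ge Q_i$ we get
$$\mathcal N(s)\le n\cdot\#\{\text{busy phases among }i,\dots,j-1\}\le n\Big(1+\frac{W_\ell(s)}{c_1\ell}\Big).$$
Thus (8) holds, and $\alpha_\sigma=\Omega(r/\ln n)$.

By Lemma 4 a) and $kr\ge\ln n$, a record phase costs at least $n$ with conditional probability at least some constant $\beta'>0$. This constant does not depend on $\varepsilon$. By (12), at least $\beta\beta'J/8$ phases cost $n$ or more. For small $\varepsilon$, this is a contradiction. $\square$

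*Proof of Theorem 2 a).* Apply Lemma 5 with $r=\sqrt{\ln n}$, $\ell=\lceil1000r\rceil$ and $k=2\ell$. Its hypothesis is Lemma 4 c), and $J=\Theta(n/\sqrt{\log n})$. ■

*Proof of Theorem 1.* a) Let $L=M_t/\rho_t$ and $k=4$.

If $L\le n/\ln n$, then Lemmas 3 b) and 4 a) show that each phase with a late start costs at least $n$ with conditional probability $\Omega(1)$.

If $L>n/\ln n$, use $\ln(1+\rho_tR_t)\le N_t/L$. By Lemma 4 d), each phase with a late start then costs at least $n/10$ with conditional probability $\Omega(1)$.

In both cases, (12) gives $T=\Omega(n^2)$.

b) Take $k=4$, $\ell=\ln n$ and $r=\frac12\ln n$. Since $\ln(1+R)\le\sqrt R$, we have
$$g_t(\ell)\ge\rho_*\min\{\ell,\ln(1+\rho_tR_t)\}.$$
The second alternative in Lemma 4 d) therefore implies $\ell$-work at least $\rho_*\ell/10$. Lemma 5 gives $T=\Omega(n^2)$. ■

### The proof of Theorem 2 b)

Summing geometric series shows that a round (1) satisfies
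$$\sum N_t\le234\mu,\qquad\sum D_t\le5/\mu.$$
Every sample size is at least $\mu^{2/3}$, and every elite size except the first is at least $\mu^{1/5}$. The last iteration has $\rho=1$ and $M=\mu$. The smoothing parameters before it sum to at most 1.

**Step 1: a neutral position is rarely small.** Number the rounds from 1. Let $\pi_s$ be the probability that the neutral chain has $\tilde q=0$ in the last iteration of round $s$.

Applying the probability bounds never decreases $h$. When $\tilde q=0$, it increases $h$ by $h(b)\ge(\ln n)/n$. The chain starts at the maximum of $h$, so the total expected gain cannot exceed the loss allowed by (2). Hence
$$\sum_{s=1}^{2n}\pi_s\le2n\cdot\frac5\mu\cdot\frac n{\ln n}\le\frac{5\mu}8.\tag{13}$$

Let $q$ be the state at the start of round $s$. By (2), the state before the last iteration has conditional mean at most $q+b\le2q$. If $q\le1/4$, Jensen's inequality shows that the round ends with $\tilde q=0$ with probability at least $(1-2q)^\mu\ge e^{-4\mu q}$. Therefore
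$$\mathbf Ee^{-6\mu q}\le\pi_s+e^{-\mu}.\tag{14}$$

**Step 2: comparison with the neutral chain.** Let $\mathcal G_i$ be generated by all $U_{j,i'}$ with $i'\le i$. The schedule is deterministic, and the multiset of length-$i$ prefixes of the elite depends only on the first $i$ bits of the sample. Hence $\mathcal G_i$ determines the whole evolution of the first $i$ probabilities.

The elite has at least as many ones at position $i$ as the reference set of $i$. There are three cases.

- If at least $M$ solutions have fitness at least $i$, every elite solution has a 1 there.
- If at most $M$ solutions have fitness at least $i-1$, the two sets coincide.
- Otherwise, every member of the reference set with a 1 at position $i$ has fitness at least $i$, and all such solutions are elite.

Drive a neutral chain by the variables $U_{j,i}$ of the reference sets. By induction, it stays at or below $p_{t,i}$. Conditionally on $\mathcal G_{i-1}$, it still has the law of the neutral chain.

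**Step 3: the rounds spent on one position.** Let $S_0=0$. Let $S_i$ be the first round after $S_{i-1}$ at whose end the first $i$ probabilities all equal $1-b$.

Call $i$ *regular* if $S_{i-1}<2n$ and, in every iteration of the rounds $S_{i-1}+1,\dots,2n$, at least a third of the solutions have fitness at least $i-1$. This event is $\mathcal G_{i-1}$-measurable. Since $M\le N/3$, it implies that the first $i-1$ probabilities stay at $1-b$ during these rounds.

As long as they stay there, a solution has fitness at least $i-1$ with probability at least $1/e>1/3$. Apply a Chernoff bound to the first violation, and a union bound over positions and iterations. With probability $1-e^{-\Omega(\sqrt n)}$, every $i$ with $S_{i-1}<2n$ is regular.

Condition on $\mathcal G_{i-1}$ with $i$ regular. Consider one of these rounds, and let $p$ be the probability at position $i$ when it starts.

The first iteration contains at least $6\mu$ solutions with the correct prefix. Except with probability at most $e^{-6\mu p}$, the selected solution has a 1 at position $i$. The probability at $i$ is then at least $2^{-K}$.

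Suppose that the probability at $i$ is at least $2^{-k}$ before the iteration with index $k$. The number of solutions with fitness at least $i$ is then binomial with mean at least $6M$. By a Chernoff bound, it is at least $M$ except with probability at most $e^{-2M}$. In that case the probability at $i$ becomes at least $\min\{2^{1-k},1-b\}$.

Say that the round *fails* if it does not end with probability $1-b$ at position $i$. We have shown that it fails with conditional probability at most $e^{-6\mu p}+n^{-2}$.

Put $\eta=\mu/n=o(1)$. Since $p\ge1/n$, each of these rounds succeeds with conditional probability at least $2\eta$. By Step 2 and (14), the first of them fails with probability at most
$$x_i=\pi_{S_{i-1}+1}+2n^{-2}.$$

**Step 4: summing over the positions.** For regular $i$, let $Y_i=\min\{S_i-1,2n\}-S_{i-1}$ count the failed rounds. For all other $i$, put $Y_i=x_i=0$.

Given that the first round fails, $Y_i$ is dominated by a geometric variable $\Gamma$ on $\{1,2,\dots\}$ with parameter $2\eta$. Since
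$$\mathbf Ee^{\eta\Gamma}=\frac{2\eta}{e^{-\eta}-1+2\eta}\le2,$$
we obtain $\mathbf E[e^{\eta Y_i}\mid\mathcal G_{i-1}]\le1+x_i\le e^{x_i}$. So $\exp\big(\sum_{j\le i}(\eta Y_j-x_j)\big)$ is a supermartingale with respect to $(\mathcal G_i)$.

The indices $S_{i-1}+1$ of the regular positions are distinct and at most $2n$. By (13), $\sum_ix_i\le5\mu/8+1$ always holds. Markov's inequality now gives
$$\mathbf P\Big(\sum_{i=1}^nY_i\ge n\Big)\le e^{1-3\mu/8}.$$

Outside this event and the exceptional event of Step 3, induction on $i$ gives $S_i=i+Y_1+\dots+Y_i<2n$ for all $i\le n$. The last iteration of round $S_n$ has $\rho=1$ and $M=\mu<n$, and it sets all probabilities to $1-1/n$. Its elite therefore consists of optimal solutions. Hence
$$T\le2n\cdot234\mu=O\big(n^2/\sqrt{\log n}\big)$$
with probability $1-e^{-\Omega(\sqrt n)}$. ■
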